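\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rbin}{R_{\mathrm{bin}}}

\begin{document}

\title{Acyclic Multicast Networks Approach the Gilbert--Varshamov Bound of Their Min-Cut at High and Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-error multicast from one source over a known acyclic network with min-cut $C$ and $n$-bit packets. An omniscient adversary may flip $\delta Cn$ bits anywhere in the network. The known Gilbert--Varshamov-type (GV-type) rate for this problem falls to zero as the network grows. We prove bounds that do not depend on the size or the topology of the network. As $\delta\to1/4$, every network achieves a $1-o(1)$ fraction of $1-H(2\delta)$, the GV rate of a single binary link. This is of order $(1-4\delta)^2$, whereas the Zyablov bound for concatenated codes is of order $(1-4\delta)^3$ even on one link. As $\delta\to0$, every network achieves redundancy $(1+o(1))H(2\delta)$. For all $\delta<1/4$, an absolute constant fraction of the GV rate is achievable. Improving either leading constant, on any network whose source has exactly $C$ outgoing edges, would improve the asymptotic GV bound for ordinary binary codes. The main tool is a short \emph{agreement certificate}, which a node forwards when it cannot decode a packet with confidence. The codes are nonlinear and are shown to exist by random coding. We make no claim of computational efficiency.
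\end{abstract}

\section{Introduction}
Alice has a message for several receivers. Each is joined to her by $C$ edge-disjoint paths in a common network, and each edge carries $n$ bits. An adversary who sees everything flips up to $\delta Cn$ bits, on whichever edges he likes. If there is only one receiver, Alice can route a binary codeword of length $Cn$ along the paths, and so achieve the Gilbert--Varshamov rate $1-H(2\delta)$~\cite{Gil,Var}. With several receivers the paths overlap, and internal nodes may have to mix packets~\cite{ACLY}. How much of the single-link rate survives?

This noise model is due to Wang, Jaggi and Li~\cite{WJL}. They observed that neither codes for packet errors~\cite{CY,SKK} nor link-by-link correction~\cite{SYC} suit it. Using end-to-end codes over random linear network coding, they obtained a rate that in our normalization is
\begin{equation}\label{eq:WJL}
1-\frac{E}{C}\,H\!\left(\frac{2\delta C}{E}\right),
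\end{equation}
where $E$ is the number of edges. Wang and Jaggi~\cite{WJ} added further converses and efficient concatenated codes for the same architecture. For any fixed $\delta>0$, the rate \eqref{eq:WJL} is negative once $E/C$ is large.

We show that the dependence on $E$ can be removed, and that at both ends of the noise range the single-link GV bound is recovered with its leading constant. Put $\gamma=1-4\delta$. For every acyclic single-source multicast network $\calG$ with known topology, the zero-error capacity $R_\calG(\delta)$ satisfies
\begin{align}
R_\calG(\delta)&\ge \bigl(1-O(\gamma^{1/48})\bigr)\bigl(1-H(2\delta)\bigr) &&(\delta\to1/4),\label{eq:high}\\
R_\calG(\delta)&\ge 1-H(2\delta)-O\bigl(\delta\log\log(1/\delta)\bigr) &&(\delta\to0).\label{eq:low}
\end{align}
The implied constants are absolute. Suppose the source has exactly $C$ outgoing edges, as in~\cite{WJL}. Then $R_\calG(\delta)$ is at most the best rate of an ordinary binary code, and \eqref{eq:high} gives $R_\calG(\delta)=\gamma^{2+o(1)}$ uniformly over networks.

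The bound \eqref{eq:low} has a short proof. The main result is \eqref{eq:high}, and we describe informally the two obstacles to it.

One, a node may be unable to decode. The adversary can wipe out all but a $\gamma$ fraction of a cut. So an overall rate of order $\gamma^2$ calls for link codes of rate at least of order $\gamma$. A random binary code of that rate has pairs of codewords at relative distance $1/2-\Theta(\sqrt\gamma)$, and the adversary can deliver their midpoint. If the node declares an erasure, the adversary has destroyed a link at a discount of order $\sqrt\gamma$, while our whole margin is $\gamma$. If the node forwards both candidates, the next link must carry twice as much, and this compounds with depth. Lowering the link rate to $\gamma^2$ removes the discount, but leaves the order $\gamma^3$ of the Zyablov bound~\cite{Zya}.

Two, a node may decode wrongly. By moving just past the midpoint, the adversary inserts a packet of his choice at half the price of rewriting the packet. He can then choose it so that many packets downstream become easier to confuse.

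We address the first obstacle with a link code in which two codewords can be close only by sharing symbols from a large alphabet. An undecided node forwards a few of the symbols that its candidates share. This \emph{agreement certificate} is much shorter than the description of a codeword, yet it prevents the adversary from claiming the discount for free. We address the second obstacle by having a node forward less of its best guess as its confidence falls.

Several ingredients come from earlier work. The use of decoding distances as reliabilities goes back to Forney~\cite{For}. On a single link, concatenated codes can meet or approach the GV bound~\cite{Tho,BJT,DMW}, and our choice of link rate follows the calculations of Thommesen~\cite{Tho} and of Barg, Justesen and Thommesen~\cite{BJT}. There the decoder sees every noisy inner block, so neither obstacle arises. Nonlinear processing at internal nodes is known to help against packet errors when links are unequal or the adversary is restricted~\cite{KHEA,KTT,BKR}. Our union bound over cuts adapts the arguments of~\cite{ACLY,ADT}. The idea of giving up a little on each link to limit the accumulation of noise, which underlies \eqref{eq:low}, appears for Gaussian relay networks in~\cite{KOE}.

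\section{Model}
\subsection{Network model}
A \emph{network} $\calG$ is a finite directed acyclic multigraph with $E$ edges, a source $s$, and a nonempty set $\calT$ of sinks. Nodes that cannot be reached from $s$ are discarded. Let $C\ge1$ be the smallest $s$--$t$ min-cut over $t\in\calT$. Then each sink is joined to $s$ by $C$ edge-disjoint paths. Every edge carries one packet of $n$ bits. The code designer knows $\calG$.

We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $H$ for the binary entropy function.

\subsection{Code model}
\noindent{\bf Source and internal nodes:} The source maps a message to its outgoing packets. The other nodes act in topological order, and each applies a deterministic function to the packets it has received. These functions need not be linear.

\noindent{\bf Noise:} A binary vector is added to the packet on each edge. The vectors are arbitrary, except that their weights sum to at most $\delta Cn$. The parameter $p$ of~\cite{WJL} thus equals $\delta C/E$. An \emph{execution} is a choice of a message and of noise within this budget.

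\noindent{\bf Performance of code:} A \emph{confusion} is a pair of executions with different messages in which some sink receives identical packets. A code has \emph{zero error} if it has no confusion. A code with $M$ messages has rate $(\log M)/(Cn)$. The \emph{capacity} $R_\calG(\delta)$ is the supremum of the $R$ such that zero-error codes of rate at least $R$ exist for all large $n$. It is nonincreasing in $\delta$.

\subsection{Toy Example}
Take a multicast network with $D$ layers of $C$ edges each, so that $E=DC$.

\noindent{\it Benchmark 1:} The end-to-end rate \eqref{eq:WJL} is $1-DH(2\delta/D)\le1-2\delta\log(D/(2\delta))$. For $D=2$ it vanishes at $\delta\approx0.11$. The point at which it vanishes tends to $0$ as $D$ grows.

\noindent{\it Benchmark 2:} Let each link correct $\delta Cn/k$ flips, and let an outer code correct $k$ packet errors. This scheme is also considered in~\cite{WJL}. Its rate is $(1-2k/C)(1-H(2\delta C/k))$, and it needs $4\delta C<k<C/2$. So it gives nothing for $\delta\ge1/8$, and its redundancy is $\Omega(\sqrt\delta)$ for small $\delta$.

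\noindent{\it Our scheme:} For every $D$, the rate is at least $(1-o(1))\gamma^2/(2\ln2)$ as $\delta\to1/4$. The redundancy is at most $(2+o(1))\delta\log(1/\delta)$ as $\delta\to0$.

\section{Agreement Certificates}\label{sec:cert}
This section builds the link code for high noise. Here and in Section~\ref{sec:high}, $\gamma=1-4\delta$ is positive and smaller than a suitable absolute constant. Let $q$ be the power of two with $\gamma^{-2/3}\le q<2\gamma^{-2/3}$, and set
\begin{gather*}
\lambda=\gamma q,\qquad \beta=\frac1\lambda\ln\Bigl(1+\frac{\ee^\lambda-1}{q}\Bigr),\qquad r=\lambda(1-\beta),\\
\eps=q^{-1/32},\qquad \sigma=10\eps,\qquad \omega=\eps^2,\qquad \eta=\eps^8=q^{-1/4},\qquad \alpha=1-\sigma-\omega .
\end{gather*}
Since $\ee^\lambda-1\le\lambda+\lambda^2/2+\lambda^3$ for $0\le\lambda\le1$, we have
\begin{equation}\label{eq:beta}
q^{-1/2}\le\lambda<3q^{-1/2},\qquad 0<\beta\le\frac1q+\frac\gamma2+\gamma\lambda .
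\end{equation}
Let $N=\lfloor n/(q-1)\rfloor$, and ignore the leftover bits of each packet. We let $N\to\infty$ with $\gamma$ and $\calG$ fixed. Constants in estimates involving $N$, such as $\poly(N)$ and $O(\log N)$, may depend on both.

The binary simplex code maps $\F_q$ into $\F_2^{q-1}$ so that distinct symbols are at Hamming distance exactly $q/2$. We identify each word of $\F_q^N$ with its binary image. For binary words, $d(x,y)$ denotes the Hamming distance divided by $Nq/2$. Write $\zeta(c)$ for the number of zero symbols of $c\in\F_q^N$. Then
\[
d(c,c')=1-\zeta(c+c')/N\qquad(c,c'\in\F_q^N).
\]

A packet will carry three fields. They lie in binary vector spaces $V_0$, $V_1$ and $V_h$, with
\[
\dim V_0=\Bigl\lfloor\frac{\alpha rN}{\ln2}\Bigr\rfloor,\qquad
\dim V_1=\Bigl\lfloor\frac{\omega rN}{\ln2}\Bigr\rfloor,\qquad
\dim V_h=O(\log N).
\]
Finally, put
\[
\ell=\Bigl\lceil\frac{12\eta\lambda N}{\ln q}\Bigr\rceil,\qquad
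J(\theta)=\begin{cases}\lambda(\theta-\beta),&\theta\le2\eta,\\ 2\eta\lambda,&\theta>2\eta.\end{cases}
\]
Note that $J\le2\eta\lambda$, and that $\ell\le2\eta N$ for large $N$. Also $\eta\lambda\ge q^{-3/4}$, so $\ee N/\ell\le q$. Hence the number of ways to specify at most $\ell$ positions together with their symbols is
\begin{equation}\label{eq:partial}
\sum_{j\le\ell}\binom Nj q^j\le\Bigl(\frac{\ee Nq}{\ell}\Bigr)^{\ell}\le q^{2\ell}\le q^2\,\ee^{24\eta\lambda N}.
\end{equation}

\begin{lemma}\label{lem:link}
For large $N$ there is an $\F_2$-linear map $\Phi:V_0\oplus V_1\oplus V_h\to\F_q^N$, whose values we call codewords, with the following properties.
\begin{enumerate}
\item[(a)] Distinct inputs give codewords at distance at least $1-\eta$.
\item[(b)] For every real $\theta$, at most $\poly(N)\,\ee^{N[(1-\sigma)r-\lambda(\theta-\beta)]}$ nonzero codewords $c$ have $\zeta(c)\ge\theta N$.
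\item[(c)] For every $c\in\F_q^N$ and every real $\theta$, if $\Delta$ is uniform on $V_1$ then
\[
\Pr\bigl[\zeta(c+\Phi(0,\Delta,0))\ge\min(\theta N,\ell)\bigr]\le\ee^{-NJ(\theta)} .
\]
\end{enumerate}
\end{lemma}
\noindent{\it Proof:}
We use the Chernoff bound for limited independence of~\cite{SSS}. Suppose that every $j$ symbols of a random word are independent and uniform, and let $\mu>0$. If $\zeta\ge j$ then $(1+\mu)^j\le\sum_{i\le j}\binom\zeta i\mu^i$. The mean of this sum is $\sum_{i\le j}\binom Ni(\mu/q)^i$. Therefore
\begin{equation}\label{eq:tail}
\Pr[\zeta\ge j]\le(1+\mu/q)^N(1+\mu)^{-j}.
\end{equation}

Choose $\Phi$ uniformly at random. There are at most $\poly(N)\ee^{(1-\sigma)rN}$ inputs, and each nonzero input has a uniform image. By \eqref{eq:tail} with $\mu=\ee-1$, property (a) fails with probability at most $\poly(N)\ee^{N(\lambda+2/q-\eta)}$, which tends to $0$.

For a uniform word, $\ee^{\lambda\zeta}$ has mean $\ee^{\lambda\beta N}$. With probability at least $1/2$, the sum of $\ee^{\lambda\zeta}$ over the images of all nonzero inputs is at most twice its mean. This gives (b) for all $\theta$ at once.

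For a set $A$ of $\ell$ positions, the map $\Delta\mapsto\Phi(0,\Delta,0)|_A$ fails to be onto only if some nonzero binary linear functional vanishes on its image. This has probability at most $q^\ell/|V_1|$. By \eqref{eq:partial} and $24\eta\lambda<\omega r$, all these maps are onto with probability tending to $1$. Fix a $\Phi$ that has this property and satisfies (a) and (b).

Every $\ell$ symbols of $c+\Phi(0,\Delta,0)$ are now independent and uniform. If $\theta\le0$, then (c) is trivial. If $0<\theta N\le\ell$, apply \eqref{eq:tail} with $j=\lceil\theta N\rceil$ and $\mu=\ee^\lambda-1$. If $\theta N>\ell$, apply it with $j=\ell$ and $\mu=q^{1/4}$. The resulting bound is at most
\[
\exp\bigl(Nq^{-3/4}-3\eta\lambda N\bigr)\le\ee^{-2\eta\lambda N}\le\ee^{-NJ(\theta)}. \tag*{$\Box$}
\]

Fix an order on the codewords, and use it to break all ties. For a received binary word $y$, let $\hat c(y)$ be the nearest codeword and let $\kappa(y)=d(y,\hat c(y))$. Call $y$ \emph{clear} if $\kappa(y)\le\eps$, and \emph{doubtful} otherwise.

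\begin{definition}
Let $c_1,\dots,c_L$ be the codewords at distance less than $1-\eps$ from $y$, in order of distance. The list may be empty. The \emph{agreement certificate} of $y$ consists of $L$, the distances $d(y,c_i)$, and one record for each pair $i\le j$. The record gives the first $\ell$ positions at which $c_i$ and $c_j$ have the same symbol, or all such positions if there are fewer, together with those symbols.
\end{definition}

The certificate does not name the codewords on the list. It is useful because of part (b) below.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(a)] For large $N$, the number $Q$ of possible certificates satisfies $Q^2\le|V_1|\,\ee^{-2\eta\lambda N}$.
\item[(b)] Let $y,y'$ be doubtful words with the same certificate. Let $x,x'$ be any codewords, and put $\theta=1-d(x,y)-d(x',y')$. Then $\zeta(x+x')\ge\min(\theta N,\ell)$.
\end{enumerate}
\end{lemma}
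\noindent{\it Proof:}
(a) We first bound $L$ by the usual Johnson argument. Represent binary words by $\pm1$ vectors scaled to unit length. Words at distance $d$ then have inner product $1-dq/(q-1)$. So $\langle c_i,y\rangle\ge0.9\eps$, and $\langle c_i,c_j\rangle\le\eta$ for $i\ne j$. Hence
\[
(0.9\eps L)^2\le\Bigl\|\sum_ic_i\Bigr\|^2\le L+\eta L^2,
\]
which gives $L\le2/\eps^2$. There are thus at most $4/\eps^4$ records, and \eqref{eq:partial} gives $Q\le\poly(N)\,\ee^{96\eps^4\lambda N}$. The claim follows from $192\eps^4\lambda+2\eta\lambda<\omega r$.

(b) We may assume $\theta>0$. Both $d(x,y)$ and $d(x',y')$ exceed $\eps$, so both are less than $1-\eps$. Hence $x=c_i$ is on the list of $y$, and $x'=c'_j$ is on the list of $y'$. The certificates are equal, so $d(c_j,y)=d(x',y')$. The triangle inequality gives $d(c_i,c_j)\le1-\theta$. So the record for $\{i,j\}$ contains at least $\min(\theta N,\ell)$ positions. As part of the certificate of $y$, this record agrees with $x$. As part of the certificate of $y'$, it agrees with $x'$.
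\hfill$\Box$

\section{Main results}
Section~\ref{sec:cut} records the elementary upper bound against which we measure our codes. Section~\ref{sec:count} gives a counting lemma for random network codes. Section~\ref{sec:GV} proves \eqref{eq:low} as Theorem~\ref{thm:low} and \eqref{eq:high} as Theorem~\ref{thm:high}. Section~\ref{sec:scale} draws the consequences for the whole range of $\delta$.

\subsection{Cut-set bound}\label{sec:cut}
Let $A(j,d)$ be the largest size of a binary code of length $j$ and minimum Hamming distance at least $d$. Put
\[
\Rbin(\delta)=\limsup_{j\to\infty}\frac1j\log A(j,2\lfloor\delta j\rfloor+1).
\]
The Hamming bound gives $\Rbin(\delta)\le1-H(\delta)$ for $\delta\le1/2$, and the Plotkin bound gives $\Rbin(\delta)=0$ for $\delta\ge1/4$~\cite{MS}. For $0<\delta<1/4$, the first linear programming bound~\cite{MRRW} gives
\begin{equation}\label{eq:MRRW}
\Rbin(\delta)\le H\Bigl(\frac{1-\sqrt{1-\gamma^2}}2\Bigr)=O\bigl(\gamma^2\log(2/\gamma)\bigr).
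\end{equation}
See~\cite{AG} for recent work on such upper bounds.

\begin{claim}\label{cl:cut}
If the source has exactly $C$ outgoing edges, then $R_\calG(\delta)\le\Rbin(\delta)$.
\end{claim}
\noindent{\it Proof:}
Suppose the $Cn$-bit outputs of the source for two messages are within distance $2\lfloor\delta Cn\rfloor$. The adversary can move both to a common word and leave all other edges alone. This is a confusion.
\hfill$\Box$

The assumption on the source is not used in any of the lower bounds.

\subsection{Counting confusions}\label{sec:count}
In this subsection $V_0$ and $V_1$ may be any finite binary vector spaces. The network carries two separate \emph{streams}, one over each space. Each edge $e$ has a uniformly random affine map $f_{e,0}$ into $V_0$ and a uniformly random linear map $f_{e,1}$ into $V_1$. All these maps are independent. If $e$ leaves the source, their argument is the message in $\F_2^k$. Otherwise, the argument of $f_{e,i}$ is the tuple of stream-$i$ values output by the edges that enter the tail of $e$.

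To compare two executions we track both values of stream $0$, but only the difference in stream $1$. So a \emph{state} is a triple $(v,v',\Delta)\in V_0\times V_0\times V_1$. It is \emph{null in stream $0$} if $v=v'$, and \emph{null in stream $1$} if $\Delta=0$. A \emph{rule} $\Gamma$ maps each input state to a set of permitted output states.

Fix messages $m\ne m'$, and fix a rule $\Gamma_e$ for each edge, independently of the random maps. A \emph{flow} assigns to each edge $e$ an output state that $\Gamma_e$ permits for the input state of $e$. For an edge leaving the source, the input state is $(f_{e,0}(m),f_{e,0}(m'),f_{e,1}(m+m'))$. For any other edge, it is obtained by applying $f_{e,0}$, $f_{e,0}$ and $f_{e,1}$ to the three components of the output states entering its tail.

\begin{definition}
A rule has \emph{weight at most $W$} if the following holds for every $I\subseteq\{0,1\}$. Let the components of the input state that belong to streams in $I$ be independent and uniform, and fix the others arbitrarily. Then the expected number of permitted outputs that are null in every stream of $I$ is at most $W/\prod_{i\in I}|V_i|$.
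\end{definition}

For example, a rule that adds one of $W$ fixed triples to its input has weight at most $W$.

\begin{lemma}\label{lem:count}
Let each $\Gamma_e$ have weight at most $W_e$, and let $t$ be a sink. The probability that some flow is null in both streams on all edges entering $t$ is at most
\[
4^E\,(|V_0||V_1|)^{-C}\prod_eW_e .
\]
\end{lemma}
\noindent{\it Proof:}
Fix $C$ edge-disjoint paths from $s$ to $t$. Given such a flow, let $K_i$ consist of the first edge of each path whose output is null in stream $i$. Then $|K_i|=C$. For $e\in K_0$ the two arguments of $f_{e,0}$ differ, and for $e\in K_1$ the argument of $f_{e,1}$ is nonzero. In either case we say that $e$ is \emph{active} in that stream.

Fix one of the at most $4^E$ choices of $(K_0,K_1)$, and put $I_e=\{i:e\in K_i\}$. Order the edges topologically. Call a partial flow on an initial segment \emph{admissible} if each of its edges $e$ is active, and has null output, in every stream of $I_e$.

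Condition on the maps of the edges before $e$, and on $f_{e,i}$ for $i\notin I_e$. Consider an admissible partial flow on the edges before $e$. It has no admissible extension to $e$ unless $e$ is active in every stream of $I_e$. In that case the corresponding components of the input state are independent and uniform. So the expected number of admissible extensions is at most $W_e/\prod_{i\in I_e}|V_i|$. By induction, the expected number of admissible flows is at most $(|V_0||V_1|)^{-C}\prod_eW_e$. Summing over $(K_0,K_1)$ proves the lemma.
\hfill$\Box$

We also need the case $V_0=\{0\}$, $V_1=V$. Feed a fixed nonzero vector into a uniformly random linear network code over $V$, and let each edge $e$ add an error from a fixed set $B_e\subseteq V$. Then
\begin{equation}\label{eq:linear}
\Pr[\text{some choice of errors delivers only zeros to }t]\le4^E\,|V|^{-C}\prod_e|B_e| .
\end{equation}

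\subsection{Gilbert--Varshamov-type bounds}\label{sec:GV}
\subsubsection{Low noise}
At low noise a weak code on each link suffices. Its purpose is to stop the adversary from spreading his flips thinly over many edges.

\noindent{\it Codebook design:} Fix $0<\tau<1/4$. By Varshamov's bound~\cite{Var}, there is a systematic binary linear code of length $n$, distance greater than $2\tau n$, and dimension $k_0\ge(1-H(2\tau)-o(1))n$. Use it on every edge, beneath a uniformly random linear network code over $V=\F_2^{k_0}$ with messages in $\F_2^k$. If a received packet is within $\tau n$ of a codeword, the node outputs the information bits of that codeword. Otherwise it outputs the systematic positions of the packet as received.

\begin{theorem}\label{thm:low}
For every network, every $\delta>0$ and every $0<\tau<1/4$,
\[
R_\calG(\delta)\ge1-H(2\tau)-2\delta\log(\ee/\tau).
\]
In particular, as $\delta\to0$ we have $R_\calG(\delta)\ge1-H(2\delta)-2\delta\log\log(1/\delta)-O(\delta)$, with an absolute implied constant.
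\end{theorem}
\noindent{\it Proof:}
By linearity, the output of an edge is its input plus an error that depends only on the noise on that edge. This error is zero unless the edge suffers more than $\tau n$ flips. At most $\delta C/\tau$ edges do so, and there are at most $2^E$ choices for the set of these edges. They carry $b\le\delta Cn/\tau$ bits in all. The number of noise vectors on them is at most
\[
\sum_{j\le\delta Cn}\binom bj\le\tau^{-\delta Cn}(1+\tau)^b\le(\ee/\tau)^{\delta Cn}.
\]
So there are at most $2^E(\ee/\tau)^{\delta Cn}$ possible tuples of errors. Apply \eqref{eq:linear}, with singleton sets $B_e$, to each sink, each nonzero message difference, and each difference of two tuples. A confusion exists with probability at most
\[
|\calT|\,16^E\,2^{k-Ck_0}(\ee/\tau)^{2\delta Cn}.
\]
This tends to $0$ at every rate below the stated bound. For the last assertion take $\tau=\delta/\log(1/\delta)$, so that $H(2\tau)=O(\delta)$.
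\hfill$\Box$

\medskip
\subsubsection{High noise}\label{sec:high}
We use the parameters and the link code of Section~\ref{sec:cert}, and the random maps of Section~\ref{sec:count}. By Lemma~\ref{lem:cert}(a), we can label the certificates by distinct elements of $V_1$. For $u\in[0,1]$, let $P_u:V_0\to V_0$ keep the first $\lfloor u\dim V_0\rfloor$ bits and set the others to zero. Define
\[
u(\kappa)=\begin{cases}1,&\kappa\le\eps,\\[2pt] \dfrac{\max(0,\,1-2\kappa-2\eta)}{1-\omega},&\kappa>\eps.\end{cases}
\]
This lies in $[0,1]$ because $\omega<2\eps$.

\noindent{\it Codebook design:} The messages are initially all of $\F_2^k$. Nodes act as follows.
\begin{enumerate}
\item \emph{Reading a packet.} Let $y$ be received on an edge, with $\hat c(y)=\Phi(v_0,v_1,h)$ and $\kappa=\kappa(y)$. The output of the edge in stream $0$ is $P_{u(\kappa)}v_0$. Its output in stream $1$ is $v_1$ if $y$ is clear, and the label of the certificate of $y$ if $y$ is doubtful.
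\item \emph{Forming a header.} The header of the source is empty. The header of any other node lists, for each incoming edge, the value $\kappa$ and the decoded header of the tail of that edge. The latter is $h$ cut to the appropriate length. By induction, each node's header has a fixed length $O(\log N)$. We take $\dim V_h$ to be the largest such length, and pad with zeros.
\item \emph{Sending.} On an outgoing edge $e$, the node computes the two stream values using $f_{e,0}$ and $f_{e,1}$. It appends its header and encodes the result with $\Phi$.
\end{enumerate}
At the end we delete every message that occurs in a confusion. What remains is a zero-error code.

\begin{theorem}\label{thm:high}
There is an absolute constant $K$ such that, for every network and every $0<\delta<1/4$,
\[
R_\calG(\delta)\ge\bigl(1-K(1-4\delta)^{1/48}\bigr)\bigl(1-H(2\delta)\bigr).
\]
\end{theorem}

We bound the probability of a confusion in two ways, in Lemmas~\ref{lem:rank} and~\ref{lem:local}. We then show that at least one of the two bounds is always exponentially small.

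Consider a confusion, and mark the second execution by primes. On a given edge, let $x$ be the codeword sent and $y$ the word received. Put $a=d(x,y)$, $\kappa=\kappa(y)$ and $u=u(\kappa)$. Put $w=0$ if $\hat c(y)=x$, and call the reading \emph{correct}. Otherwise put $w=1$, and call it \emph{wrong}. By Lemma~\ref{lem:link}(a),
\begin{equation}\label{eq:geom}
w=0\ \Rightarrow\ a=\kappa,\qquad\quad
w=1\ \Rightarrow\ a\ge\max(\kappa,\,1-\kappa-\eta)\ge\frac{1-\eta}2,
\end{equation}
and likewise for the primed quantities. The two noise budgets give
\begin{equation}\label{eq:budget}
\sum_e(a_e+a'_e)\le\frac{2\delta Cn}{Nq/2}\le C(1-\gamma)\Bigl(1-\frac1q\Bigr)+O(1/N).
\end{equation}

A \emph{pattern} specifies a sink, the header of every node in both executions, and values $a,a',\kappa,\kappa',w,w'$ for every edge, subject to \eqref{eq:geom} and \eqref{eq:budget}. Each distance takes $O(N)$ possible values, so there are $\poly(N)$ patterns. The set of patterns does not depend on the random maps. For $m\ne m'$ and a pattern $\pi$, let $F(m,m',\pi)$ be the event that these messages have a confusion with pattern $\pi$.

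Call an edge \emph{balanced} if $\kappa=\kappa'$, and set
\[
z_e=\begin{cases}
0,&e\text{ is not balanced},\\
1-u,&e\text{ is balanced and }w=w'=0,\\
1,&e\text{ is balanced and }w+w'\ge1.
\end{cases}
\]
The first bound is of Singleton type. The headers allow it to ignore the unbalanced edges.

\begin{lemma}\label{lem:rank}
$\Pr[F(m,m',\pi)]\le\poly(N)\exp\bigl(N\alpha r(\sum_ez_e-C)\bigr)$.
\end{lemma}
\noindent{\it Proof:}
Let $B_e$ be $\{0\}$, $\ker P_u$ or $V_0$ in the three cases that define $z_e$. Then $|B_e|\le2|V_0|^{z_e}$. Feed $m+m'$ into the auxiliary linear network code over $V_0$ formed by the linear parts of the maps $f_{e,0}$. By \eqref{eq:linear}, it suffices to show that a confusion yields errors in the sets $B_e$ that deliver only zeros to the sink.

Call a node \emph{synchronized} if its header is the same in both executions. We choose the errors in topological order, keeping the following invariant. On each edge with a synchronized head, the auxiliary output equals the actual difference of the two stream-$0$ outputs. On all other edges we choose the error $0$.

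Let $e$ have a synchronized head. Then $e$ is balanced, and the two headers decoded from $e$ are equal. If either reading is wrong, then $B_e=V_0$ and any output can be arranged. If both are correct, the decoded headers are the true ones, so the tail of $e$ is synchronized. By the invariant, or directly if the tail is the source, the auxiliary input of $e$ is then the actual difference $v+v'$ of the stream-$0$ values sent. The actual output difference is $P_u(v+v')$. It differs from $v+v'$ by an element of $\ker P_u$, as required.

The confused sink is synchronized, and its actual output differences are zero.
\hfill$\Box$

The second bound counts all the choices open to the adversary, on balanced and unbalanced edges alike. A pair of executions gives each edge an input state and an output state, in the sense of Section~\ref{sec:count}.

\begin{lemma}\label{lem:local}
For each pattern and each edge $e$ there is a rule, independent of the random maps, that is obeyed by every confusion with that pattern. Its weight is at most $\poly(N)\,\ee^{Ng_e}$, where
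\begin{equation}\label{eq:local}
g_e+\sigma rz_e\le\lambda(a_e+a'_e).
\end{equation}
\end{lemma}
\noindent{\it Proof:}
Drop the subscript $e$, and put $\theta=1-a-a'$. We use $r\le\lambda$, $\alpha+\omega+\sigma=1$, and the identity
\begin{equation}\label{eq:id}
\lambda(a+a')=r-\lambda(\theta-\beta).
\end{equation}

We begin with a description of stream $0$ that is always valid. Given inputs $v,v'$, the outputs are $P_uv+\nu$ and $P_{u'}v'+\nu'$. Here $\nu=0$ if $w=0$, and $\nu$ lies in the image of $P_u$ if $w=1$. The same holds for $\nu'$ with primes. There are at most $|V_0|^{uw+u'w'}$ choices of $(\nu,\nu')$. For each choice, if $v,v'$ are independent and uniform, the outputs coincide with probability at most $2|V_0|^{-\max(u,u')}$. So, whether or not $0\in I$, this description contributes to the weight a factor of at most $2|V_0|^\varphi$, where
\[
\varphi=uw+u'w'+1-\max(u,u').
\]
The \emph{crude rule} uses this description and permits every output in stream $1$. Its weight is at most $2|V_0|^\varphi|V_1|$, so it has $g=r(\alpha\varphi+\omega)$.

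\smallskip
\noindent{\it Case 1: both readings are clear and correct.} The output state equals the input state. So we may take $g=0$, and also $z=0$.

\smallskip
\noindent{\it Case 2: the edge is unbalanced and not in Case 1.} Here $z=0$, and we use the crude rule. Put $\psi=(1-u)/2+uw$, and define $\psi'$ likewise, so that $\varphi\le\psi+\psi'$. A clear and correct reading has $\psi=0$. We claim that every other reading satisfies
\begin{equation}\label{eq:oneside}
\alpha\psi+\omega\le a .
\end{equation}
If the reading is doubtful and correct, then $a=\kappa>\eps$ and $u\ge1-2\kappa-2\eta$. So $\psi\le a+\eta$, and \eqref{eq:oneside} follows from $\sigma a\ge10\eps^2\ge\eta+\omega$. If the reading is wrong, then $\psi=(1+u)/2$, and \eqref{eq:geom} gives:
\begin{itemize}
\item $\psi=1\le a+\eps+\eta$ if it is clear;
\item $\psi=1/2\le a+\eta$ if $u=0$;
\item $\psi\le1-\kappa-\eta+\omega/2\le a+\omega$ otherwise, because then $u=1-2\kappa-2\eta+\omega u$.
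\end{itemize}
In each case $\psi\le a+2\eps$, and \eqref{eq:oneside} follows from $\sigma a\ge4\eps\ge2\eps+\omega$. At least one of the two readings is not both clear and correct. Therefore $g\le r(a+a')$.

\smallskip
In the remaining cases the edge is balanced, so $u=u'$.

\smallskip
\noindent{\it Case 3: both readings are wrong and $u>0$.} We use the crude rule. Here $\varphi=1+u$ and $z=1$, so $g+\sigma rz=r(1+\alpha u)$. We have $\alpha u\le1-2\kappa-2\eta$. For clear readings this holds because $\sigma\ge2\eps+2\eta$, and for doubtful ones because $\alpha\le1-\omega$. By \eqref{eq:geom}, $1+\alpha u\le a+a'$.

\smallskip
\noindent{\it Case 4: the readings are clear and exactly one is wrong.} Say the second is wrong. Then
\[
d(x',\hat c(y'))\le a'+\kappa'=a'+a .
\]
So $x'+\hat c(y')$ is a nonzero codeword $\Phi(\nu_0,\nu_1,\nu_h)$ with at least $\theta N$ zero symbols. The output state is the input state plus $(0,\nu_0,\nu_1)$. Let the rule permit all translations of this kind. By Lemma~\ref{lem:link}(b), we may take $g=(1-\sigma)r-\lambda(\theta-\beta)$. Since $z=1$, identity \eqref{eq:id} gives \eqref{eq:local}.

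\smallskip
\noindent{\it Case 5: the readings are doubtful and not in Case 3.} We describe stream $0$ as above. In stream $1$ we permit every nonzero difference of two certificate labels. We permit the output $0$ only if the input state $(v,v',\Delta)$ satisfies
\[
\zeta\bigl(\Phi(v+v',\Delta,h+h')\bigr)\ge\min(\theta N,\ell).
\]
Here $h,h'$ are the headers of the tail, which the pattern fixes. The codeword in this condition is $x+x'$, so the rule is obeyed by Lemma~\ref{lem:cert}(b).

If $1\notin I$, there are at most $Q^2\le|V_1|\ee^{-NJ(\theta)}$ outputs in stream $1$, by Lemma~\ref{lem:cert}(a). If $1\in I$, condition on $(v,v')$. By Lemma~\ref{lem:link}(c), the output $0$ is then permitted with probability at most $\ee^{-NJ(\theta)}$. So the weight is at most $2|V_0|^\varphi|V_1|\ee^{-NJ(\theta)}$, and we may take
\[
g=r(\alpha\varphi+\omega)-J(\theta).
\]

Suppose some reading is wrong. Then either exactly one is wrong or $u=0$, so $\varphi=z=1$. Also $\theta\le\eta$ by \eqref{eq:geom}. Suppose instead that both are correct and $\theta=1-2\kappa\le2\eta$. Then $u=0$, and again $\varphi=z=1$. In both situations $g+\sigma rz=r-\lambda(\theta-\beta)$, and \eqref{eq:id} applies.

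Finally, suppose both are correct and $\theta>2\eta$. Then $\varphi=z=1-u$ and $(1-\omega)u=\theta-2\eta$. Hence
\[
g+\sigma rz=r\bigl(1-(1-\omega)u\bigr)-2\eta\lambda=r(1-\theta+2\eta)-2\eta\lambda\le\lambda(1-\theta). \tag*{$\Box$}
\]

\noindent{\it Proof of Theorem~\ref{thm:high}:}
By enlarging $K$, we may assume that $\gamma$ is as small as Section~\ref{sec:cert} requires. Put
\[
\rho=\alpha\lambda\gamma\Bigl(\frac12-\frac1q-2\lambda\Bigr),\qquad k=\Bigl\lfloor\frac{\rho CN}{\ln2}\Bigr\rfloor .
\]
Fix a message $m$ and a pattern $\pi$. A confusion with this pattern gives a flow for the rules of Lemma~\ref{lem:local}, and this flow is null in both streams at the sink. Sum the bounds of Lemmas~\ref{lem:count} and~\ref{lem:rank} over $m'$. The probability that $F(m,m',\pi)$ occurs for some $m'$ is at most $\poly(N)\,\ee^{N\min(X,Y)}$, where
\[
X=C\rho+\sum_eg_e-C(1-\sigma)r,\qquad Y=C\rho+\alpha r\Bigl(\sum_ez_e-C\Bigr).
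\]
We have $1+\sigma/\alpha\le1/\alpha$. Using \eqref{eq:local}, \eqref{eq:budget} and \eqref{eq:beta},
\begin{align*}
X+\frac\sigma\alpha Y
&\le\frac{C\rho}\alpha+\sum_e(g_e+\sigma rz_e)-Cr\\
&\le\frac{C\rho}\alpha-C\lambda\Bigl(\gamma+\frac1q-\frac\gamma q-\beta\Bigr)+O(1/N)\\
&\le\frac{C\rho}\alpha-C\lambda\gamma\Bigl(\frac12-\frac1q-\lambda\Bigr)+O(1/N)\\
&=-C\gamma\lambda^2+O(1/N).
\end{align*}
Since $0<\sigma/\alpha\le1$, it follows that $\min(X,Y)\le-C\gamma\lambda^2/3$ for large $N$, uniformly over patterns.

There are only $\poly(N)$ patterns. So the probability that $m$ is deleted tends to $0$, uniformly in $m$. Hence, for all large $n$, some choice of the maps leaves at least $2^{k-1}$ messages. This proves
\[
R_\calG(\delta)\ge\frac{\rho}{(q-1)\ln2}\ge\frac{\alpha\gamma^2}{\ln2}\Bigl(\frac12-\frac1q-2\lambda\Bigr)=\bigl(1-O(\eps)\bigr)\frac{\gamma^2}{2\ln2},
\]
a bound that does not involve $\calG$. Finally, $\eps\le\gamma^{1/48}$ and $1-H(2\delta)=(1+O(\gamma^2))\gamma^2/(2\ln2)$.
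\hfill$\Box$

\subsection{Scale of Parameters}\label{sec:scale}
In both theorems the network affects only how large $n$ must be. This gives an approximate max-flow min-cut theorem over the whole range of $\delta$.

\begin{corollary}
There is an absolute constant $c>0$ such that every network satisfies $R_\calG(\delta)\ge c\,(1-H(2\delta))$ for all $0<\delta<1/4$. If the source has exactly $C$ outgoing edges, then in the same range
\[
\frac{c}{\log(2/\gamma)}\,\Rbin(\delta)\le R_\calG(\delta)\le\Rbin(\delta).
\]
\end{corollary}
\noindent{\it Proof:}
By Theorem~\ref{thm:high}, there is an absolute $\delta_0<1/4$ such that $R_\calG(\delta)\ge(1-H(2\delta))/2$ for $\delta_0\le\delta<1/4$. For $\delta<\delta_0$, monotonicity gives $R_\calG(\delta)\ge(1-H(2\delta_0))/2$. This proves the first assertion. After decreasing $c$, the second follows from \eqref{eq:MRRW}, the inequality $1-H(2\delta)\ge\gamma^2/(2\ln2)$, and Claim~\ref{cl:cut}.
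\hfill$\Box$

Suppose again that the source has exactly $C$ outgoing edges. By Claim~\ref{cl:cut}, a rate above $1-H(2\delta)$ on even one such network would give binary codes beyond the asymptotic GV bound. So if that bound is tight for binary codes, our theorems determine, for all these networks, the leading term of the rate as $\delta\to1/4$ and of the redundancy as $\delta\to0$. Unconditionally, they determine the first within a factor $O(\log(1/\gamma))$ and the second within a factor $2+o(1)$.

\section{Conclusion}
Under a network-wide budget of worst-case bit-flips, every known acyclic multicast network achieves the GV bound of its min-cut to leading order at high and at low noise, and within a constant factor in between. The loss with network size in \eqref{eq:WJL} can therefore be avoided by nonlinear processing at internal nodes. We have not shown that the exact rate $1-H(2\delta)$ is achievable on every network at a fixed $\delta$. We also leave open whether our rates can be reached with efficient decoding, or when the sinks do not know the topology.

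\end{document}
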